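\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\muE}{\mu^{\mathrm E}}
\newcommand{\nuE}{\nu^{\mathrm E}}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\hnu}{\widehat\nu}
\newcommand{\hp}{\widehat p}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\gO}{\mathcal O}
\newcommand{\gF}{\mathcal F}
\newcommand{\Gap}{\operatorname{Nash\text{-}Gap}}
\newcommand{\Am}{A_{\max}}
\newcommand{\ours}{MAIL-LOW}

\title{A short proof of rate optimal learning of equilibria from data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
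\maketitle

\begin{abstract}
We give an elementary proof that $\gO(\varepsilon^{-2})$ interactive expert queries suffice to learn an $\varepsilon$-Nash equilibrium of a zero-sum Markov game, with no coverage assumption. This result in Multi-Agent Imitation Learning (MAIL) is due to Freihaut et al., whose proof rests on the theory of reward-free reinforcement learning. We replace their exploration phase by one rule: underestimate every unknown probability, and play the policy whose trajectory distribution loses the most mass. The analysis needs only the Azuma--Hoeffding inequality and a geometric series. It also lowers the number of queries from $\widetilde\gO(H^7S^3\Am^3/\varepsilon^2)$ to $\widetilde\gO(H^5S^3\Am^2/\varepsilon^2)$, with no warm-up cost and no logarithm of $1/\varepsilon$.
\end{abstract}

\section{Introduction}
A policy that imitates an expert in a game may face an opponent who steers the play towards states where the imitation is poor. For this reason, learning an equilibrium from demonstrations is harder than matching the value of the experts \citep{tang}. It can even be impossible from a fixed dataset, whereas $\widetilde\gO(\varepsilon^{-8})$ samples suffice if the learner may query the experts while it plays \citep{murmail}.

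The main theorem of \citet{warm} brings this rate down to the optimal $\gO(\varepsilon^{-2})$. Their algorithm, MAIL-WARM, explores with one copy of EULER \citep{euler} for each state and stage, and then applies Behavior Cloning (BC). The proof imports the coverage theorem of \citet{jin}, and through it the first-order regret analysis of EULER. It then separates significant from insignificant states, changes measure, and bounds the error of BC. The later proof of \citet{linear}, which covers linear games, builds instead on LSVI-UCB and on maximum likelihood over softmax policies. Both proofs rely on a substantial result about exploration, which suggests the following question.

\begin{center}
\textbf{Question} \emph{Can the optimal rate in interactive MAIL be proved from first principles?}
\end{center}

We show that it can. Our contributions are the following.
\begin{enumerate}
\item We give a complete proof in three short lemmas. It follows a single computable quantity, the mass that a trajectory distribution loses when all unknown probabilities are replaced by lower estimates. No regret bound or coverage guarantee is needed.
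\item We obtain the guarantee of \citet{warm}, in the same model, with a simpler algorithm and fewer queries (Table~\ref{tab}).
\end{enumerate}
The plan of fixing one player to the expert while the other explores is from \citet{warm}. The lower estimates are those of \citet{ashok}, and exploring greedily with respect to an error bound goes back to \citet{fiechter} and \citet{kaufmann}. Appendix~\ref{app:related} discusses these and other sources.

\begin{table}[t]
\caption{Expert queries that suffice for a Nash gap of $\varepsilon$. The first row is the finite-horizon form given by \citet{warm}. The third row uses feature dimension $S\Am$ and omits norm parameters.}
\label{tab}
\vspace{2mm}\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Algorithm} & \textbf{Expert queries} & \textbf{RL subroutine}\\ \hline
MURMAIL \citep{murmail} & $\widetilde\gO(H^{12}S^4\Am^5/\varepsilon^8)$ & UCBVI\\ \hline
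MAIL-WARM \citep{warm} & $\widetilde\gO(H^{7}S^3\Am^3/\varepsilon^2)$ & EULER\\ \hline
LSVI-UCB-ZERO-BC \citep{linear} & $\widetilde\gO(H^{7}S^4\Am^4/\varepsilon^2)$ & LSVI-UCB\\ \hline
\textbf{\ours{} (Theorem~\ref{thm:main})} & $\widetilde\gO(H^{5}S^3\Am^2/\varepsilon^2)$ & none\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}
\paragraph{Two-player zero-sum Markov game}
The game has horizon $H$ and $S$ states. Player 1 has $A$ actions, player 2 has $B$ actions, and $\Am:=\max\{A,B\}$. The first state is drawn from $d_0$. At stage $h\in[H]:=\{1,\dots,H\}$, the transition kernel is $P_h$ and player 2 pays $r_h(s,a,b)\in[-1,1]$ to player 1. Under Markov policies $(\mu,\nu)$, a trajectory $\tau=(s_1,a_1,b_1,\dots,s_H,a_H,b_H)$ has probability
\[
\PP^{\mu,\nu}(\tau)=d_0(s_1)\prod_{h=1}^H\mu_h(a_h\mid s_h)\,\nu_h(b_h\mid s_h)\prod_{h=1}^{H-1}P_h(s_{h+1}\mid s_h,a_h,b_h).
\]
Its return is $R(\tau):=\sum_h r_h(s_h,a_h,b_h)\in[-H,H]$, and the value of the pair is $V(\mu,\nu):=\E^{\mu,\nu}[R(\tau)]$. We measure exploitability by
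\[
\Gap(\mu,\nu):=\max_{\mu'}V(\mu',\nu)-\min_{\nu'}V(\mu,\nu')\in[0,2H].
\]
The Nash equilibria are the pairs whose gap is zero.

\section{Setting and Main Result}
In \textbf{interactive} MAIL, the experts $(\muE,\nuE)$ form a Nash equilibrium. The learner does not know $d_0$, $P$ or the expert policies, and it never observes rewards. It plays episodes of the game, and at any visited state it may query an expert for a fresh sample of its action.

In this model, \citet[Theorem 3.2]{warm} reach a Nash gap of $\gO(\varepsilon)$ with probability $1-\delta$. They use $\gO(H^6S^3\Am^3\log(S/\delta)/\varepsilon^2)$ episodes, after a warm-up of $\widetilde\gO(H^7S^4\Am^2/\varepsilon)$ episodes, and each episode costs $H$ queries. We prove the following.

\begin{theorem}\label{thm:main}
Let $\varepsilon\in(0,2H]$ and $\delta\in(0,1)$. Algorithm~\ref{alg} plays $2K$ episodes and makes $2HK$ expert queries, where
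\[
K=\gO\left(\frac{H^4S^3\Am^2\log(2HS\Am/\delta)}{\varepsilon^2}\right).
\]
With probability at least $1-\delta$, the Markov policies that it returns satisfy $\Gap(\hmu,\hnu)\le\varepsilon$.
\end{theorem}

For $\varepsilon>2H$ there is nothing to prove. Since $\log(2HS\Am/\delta)=\gO(H\Am\log(2S/\delta))$, our total number of episodes is within the leading term of the earlier bound for all values of the parameters.

Theorem~\ref{thm:main} concerns a different exploration rule from that of MAIL-WARM, and this change is what makes the proof short. For completeness, Appendix~\ref{app:warm} also derives the guarantee for MAIL-WARM itself from the published property of its warm-up. The proof of Theorem~\ref{thm:main} does not use that appendix.

\section{Interactive MAIL algorithm}
We describe how to learn $\nuE$; the procedure for $\muE$ is symmetric. The learner controls player 1, while player 2 queries the expert and plays the answer. It is convenient to treat all the unknown distributions alike.

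\begin{definition}[Sources]
A \emph{source} $z$ is the index of one of the distributions
\[
p_0:=d_0,\qquad p_{h,s}:=\nuE_h(\cdot\mid s)\quad(h\le H),\qquad p_{h,s,a,b}:=P_h(\cdot\mid s,a,b)\quad(h<H).
\]
We write $c_z\in\{S,B\}$ for the size of the set on which $p_z$ is defined.
\end{definition}

A trajectory contains $2H$ draws $(x_1,\dots,x_{2H}):=(s_1,b_1,\dots,s_H,b_H)$. They come from distinct sources $z_1,\dots,z_{2H}$, and $z_i$ is determined by the part of the trajectory that precedes $x_i$. With $M:=S^3\Am^2$, we have
\begin{equation}\label{eq:size}
\sum_z c_z\le\sum_z c_z^2=S^2+HSB^2+(H-1)S^3AB\le 2HM.
\end{equation}
The parameters of the algorithm are the positive integers
\[
J:=\Big\lceil\log_2\frac{80H^2}{\varepsilon}\Big\rceil,\qquad
\iota:=\Big\lceil\ln\frac{10HM}{\delta}\Big\rceil,\qquad
K:=4^JM\iota,\qquad
m_{z,j}:=4^jc_z^2(\iota+J-j)\quad(j\in[J]).
\]

\paragraph{Lower estimates}
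The \emph{level} of a source $z$ is the largest $j\in[J]$ such that $z$ has been drawn at least $m_{z,j}$ times, and $\hp_z$ is then the empirical distribution of its first $m_{z,j}$ draws. If there is no such $j$, the level is $0$ and $\hp_z$ is uniform. For a source at level $j$, we define the lower estimate $q_z$ and its \emph{deficit} $u_z$ by
\begin{equation}\label{eq:q}
q_z(x):=\max\Big\{0,\ \hp_z(x)-\frac{2^{-j}}{c_z}\Big\},\qquad u_z:=1-\sum_xq_z(x).
\end{equation}
By construction, $0\le q_z\le\hp_z$ and $0\le u_z\le2^{-j}$.

\paragraph{Lost mass}
Replacing each $p_z$ by $q_z$ in the formula for $\PP^{\mu,\nuE}$ gives a measure $\QQ^\mu$ of total mass at most one. We call the missing part the \emph{lost mass} of $\mu$:
\begin{equation}\label{eq:U}
\QQ^\mu(\tau):=\prod_{h=1}^H\mu_h(a_h\mid s_h)\prod_{i=1}^{2H}q_{z_i}(x_i),\qquad U(\mu):=1-\sum_\tau\QQ^\mu(\tau).
\end{equation}

\begin{algorithm}[h]
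\caption{Multi-Agent Imitation Learning with lower estimates (\ours)}\label{alg}
\begin{algorithmic}[1]
\For{$k=1,\dots,K$}
\State Compute $\hp_z$ and $q_z$ from the first $k-1$ episodes, and set $\hnu^k_h(\cdot\mid s):=\hp_{h,s}$.
\State Choose $\mu^k\in\arg\max_\mu U(\mu)$ and record $U_k:=U(\mu^k)$.
\State Play one episode with $(\mu^k,\nuE)$.
\EndFor
\State Set $\hnu:=\hnu^k$ for an index $k$ that minimizes $U_k$.
\State Start afresh with the roles of the players exchanged to obtain $\hmu$. \textbf{Return} $(\hmu,\hnu)$.
\end{algorithmic}
\end{algorithm}

Line 3 takes one backward induction. The least mass that player 1 can retain from state $s$ at stage $h$ is given by
\[
W_H(s)=\sum_bq_{H,s}(b),\qquad W_h(s)=\min_a\sum_{b,s'}q_{h,s}(b)\,q_{h,s,a,b}(s')\,W_{h+1}(s'),
\]
and $\mu^k$ plays the minimizing actions, with any action at stage $H$. Hence the algorithm runs in polynomial time.

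\section{Analysis}
We now prove Theorem~\ref{thm:main}. We first show that the lost mass bounds the imitation error and is itself bounded by the deficits met in a real episode. We then show that these deficits are small on average.

\subsection{Step 1: The lost mass bounds the error}

\begin{lemma}[\textbf{Lost mass}]\label{lem:mass}
Let $\hnu$ be a policy, and let the vectors $q_z$ satisfy $0\le q_z\le p_z$ for all $z$ and $q_{h,s}\le\hnu_h(\cdot\mid s)$ for all $h,s$. Put $u_z=1-\sum_xq_z(x)$ and define $U$ by \eqref{eq:U}. Then, for every $\mu$,
\[
\frac{|V(\mu,\hnu)-V(\mu,\nuE)|}{2H}\ \le\ U(\mu)\ \le\ \E^{\mu,\nuE}\Big[\sum_{i=1}^{2H}u_{z_i}\Big].
\]
\end{lemma}
\begin{proof}
Comparing factor by factor, we see that $\PP^{\mu,\hnu}-\QQ^\mu$ and $\PP^{\mu,\nuE}-\QQ^\mu$ are nonnegative measures. Each has mass $U(\mu)$. Since $|R|\le H$, both values lie within $HU(\mu)$ of $\sum_\tau\QQ^\mu(\tau)R(\tau)$, which proves the first inequality.

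For the second, draw $\tau\sim\PP^{\mu,\nuE}$ and put $y_i:=q_{z_i}(x_i)/p_{z_i}(x_i)\in[0,1]$. As $q_z$ vanishes wherever $p_z$ does,
\[
U(\mu)=\E\Big[1-\prod_iy_i\Big]\le\sum_i\E[1-y_i].
\]
Given the preceding part of the trajectory, $x_i$ has law $p_{z_i}$, so $1-y_i$ has conditional mean $u_{z_i}$.
\end{proof}

The estimates \eqref{eq:q} of episode $k$ always satisfy $q_{h,s}\le\hnu^k_h(\cdot\mid s)$. The remaining hypothesis holds with high probability.

\begin{lemma}[\textbf{Validity of the estimates}]\label{lem:valid}
With probability at least $1-4HMe^{-2\iota}$, we have $q_z\le p_z$ for every source in every episode.
\end{lemma}
\begin{proof}
We may generate in advance an independent i.i.d.\ sequence from each $p_z$ and reveal its next entry whenever $z$ is drawn, since this leaves the law of the interaction unchanged. At level $0$ we have $q_z=0$. At level $j\ge1$, the inequality $q_z(x)>p_z(x)$ requires the frequency of $x$ among the first $m_{z,j}$ entries to exceed $p_z(x)+2^{-j}/c_z$. By Hoeffding's inequality (Lemma~\ref{lem:azuma}), this has probability at most
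\[
\exp\big(-2m_{z,j}4^{-j}/c_z^2\big)=e^{-2(\iota+J-j)}.
\]
The sum over $j\in[J]$ is at most $2e^{-2\iota}$, and by \eqref{eq:size} there are at most $2HM$ pairs $(z,x)$.
\end{proof}

\subsection{Step 2: The lost mass becomes small}
Let $Y_k:=\sum_{i=1}^{2H}u_{z_i}\in[0,2H]$ be the total deficit along the trajectory of episode $k$, computed with the estimates from the start of that episode.

\begin{lemma}[\textbf{Total deficit}]\label{lem:count}
For every sequence of trajectories, $\sum_{k=1}^KY_k\le18HK2^{-J}$.
\end{lemma}
\begin{proof}
There are $2HK$ draws in all, so those made at level $J$ contribute at most $2HK2^{-J}$. For $j\in[J]$, a source $z$ is drawn at most $m_{z,j}$ times while at level $j-1$, because each episode uses it at most once. Its draws below level $J$ therefore contribute at most
\[
\sum_{j=1}^Jm_{z,j}2^{1-j}=2^{J+1}c_z^2\sum_{\ell=0}^{J-1}\frac{\iota+\ell}{2^{\ell}}\le2^{J+1}c_z^2(2\iota+2)\le8\cdot2^Jc_z^2\,\iota.
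\]
By \eqref{eq:size}, the sum over $z$ is at most $16\cdot2^JHM\iota=16HK2^{-J}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bound on $K$ follows from $2^J\le160H^2/\varepsilon$. Let $\gF_k$ be the history of the first $k$ episodes. By Lemma~\ref{lem:azuma} applied to $-Y_k$,
\begin{equation}\label{eq:mart}
\sum_{k=1}^K\E[Y_k\mid\gF_{k-1}]\le\sum_{k=1}^KY_k+2HK2^{-J},
\end{equation}
except with probability $\exp(-2K4^{-J})\le e^{-2\iota}$. Thus \eqref{eq:mart} and the conclusion of Lemma~\ref{lem:valid} hold together, except with probability $5HMe^{-2\iota}\le\delta/2$.

The estimates and the policy of episode $k$ are determined by $\gF_{k-1}$. Whenever these estimates are valid, the second inequality of Lemma~\ref{lem:mass} reads $U_k\le\E[Y_k\mid\gF_{k-1}]$. On the event above, \eqref{eq:mart} and Lemma~\ref{lem:count} therefore give
\[
\min_kU_k\le\frac1K\sum_{k=1}^KU_k\le20H2^{-J}\le\frac{\varepsilon}{4H}.
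\]
Recall that $U_k$ is the largest lost mass of any policy. So the first inequality of Lemma~\ref{lem:mass}, applied in the minimizing episode, yields
\[
|V(\mu,\hnu)-V(\mu,\nuE)|\le\varepsilon/2\qquad\text{for all }\mu.
\]
Symmetrically, except with probability $\delta/2$, we have $|V(\hmu,\nu)-V(\muE,\nu)|\le\varepsilon/2$ for all $\nu$. When both hold,
\[
\Gap(\hmu,\hnu)\le\max_\mu V(\mu,\nuE)-\min_\nu V(\muE,\nu)+\varepsilon=\varepsilon.\qedhere
\]
\end{proof}

\paragraph{On the optimality of the rate}
The term $J-j$ in $m_{z,j}$ asks for more confidence at the low levels, where it costs few samples. As a result, the sums over levels in Lemmas~\ref{lem:valid} and~\ref{lem:count} both converge geometrically, and no logarithm of $1/\varepsilon$ appears. The rate thus matches the $\Omega(\varepsilon^{-2})$ lower bound of \citet{warm}, of which Appendix~\ref{app:lower} gives a short proof.

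\section{Conclusion and future directions}
The optimal rate in interactive MAIL follows from one comparison of trajectory measures and a count of samples. Two questions are left open. First, we do not know the optimal dependence on $H$, $S$ and $\Am$, and we chose Hoeffding's inequality for brevity rather than sharpness. Second, our transition sources are indexed by joint actions, so their number is exponential in the number of players. It would be useful to have an equally short proof of the polynomial bounds for many players in \citet{warm}, and of the results for linear games in \citet{linear}.

\begin{thebibliography}{99}
\bibitem[Ashok et~al.(2019)]{ashok}
P.~Ashok, J.~K\v{r}et\'insk\'y, and M.~Weininger. PAC statistical model checking for Markov decision processes and stochastic games. In \emph{CAV}, 2019. arXiv:1905.04403.

\bibitem[Audibert and Bubeck(2009)]{moss}
J.-Y. Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.

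\bibitem[Azuma(1967)]{azuma}
K.~Azuma. Weighted sums of certain dependent random variables. \emph{T\^ohoku Mathematical Journal}, 19, 1967.

\bibitem[Brafman and Tennenholtz(2002)]{rmax}
R.~Brafman and M.~Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. \emph{Journal of Machine Learning Research}, 3, 2002.

\bibitem[Fiechter(1994)]{fiechter}
C.-N. Fiechter. Efficient reinforcement learning. In \emph{COLT}, 1994.

\bibitem[Freihaut et~al.(2025)]{murmail}
T.~Freihaut, L.~Viano, V.~Cevher, M.~Geist, and G.~Ramponi. Learning equilibria from data: Provably efficient multi-agent imitation learning. In \emph{NeurIPS}, 2025. arXiv:2505.17610.

\bibitem[Freihaut et~al.(2026)]{warm}
T.~Freihaut, L.~Viano, E.~Nevali, V.~Cevher, M.~Geist, and G.~Ramponi. Rate optimal learning of equilibria from data. In \emph{AISTATS}, 2026. Theorem numbers refer to arXiv:2510.09325.

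\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 1963.

\bibitem[Jin et~al.(2020)]{jin}
C.~Jin, A.~Krishnamurthy, M.~Simchowitz, and T.~Yu. Reward-free exploration for reinforcement learning. In \emph{ICML}, 2020. arXiv:2002.02794.

\bibitem[Kaufmann et~al.(2021)]{kaufmann}
E.~Kaufmann, P.~M\'enard, O.~Darwiche Domingues, A.~Jonsson, E.~Leurent, and M.~Valko. Adaptive reward-free exploration. In \emph{ALT}, 2021. arXiv:2006.06294.

\bibitem[Kearns and Singh(2002)]{e3}
M.~Kearns and S.~Singh. Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning}, 49, 2002.

\bibitem[Lattimore and Szepesv\'ari(2020)]{bandits}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Lobel and Parr(2024)]{lobel}
S.~Lobel and R.~Parr. An optimal tightness bound for the simulation lemma. In \emph{Reinforcement Learning Conference}, 2024.

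\bibitem[McDiarmid(1989)]{mcdiarmid}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.

\bibitem[Tang et~al.(2024)]{tang}
J.~Tang, G.~Swamy, F.~Fang, and Z.~S. Wu. Multi-agent imitation learning: Value is easy, regret is hard. In \emph{NeurIPS}, 2024.

\bibitem[Viano et~al.(2026)]{linear}
L.~Viano, T.~Freihaut, E.~Nevali, V.~Cevher, M.~Geist, and G.~Ramponi. Multi-agent imitation learning with function approximation: Linear Markov games and beyond. arXiv:2602.22810, 2026.

\bibitem[Zanette and Brunskill(2019)]{euler}
A.~Zanette and E.~Brunskill. Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. In \emph{ICML}, 2019.
\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}
\paragraph{Multi-Agent Imitation Learning}
The closest works are \citet{warm} and \citet{linear}. We keep their scheme of exploring against a fixed expert and cloning its actions. Both prove that the collected data cover every deviation of the opponent, and then transfer a BC guarantee from the data to those deviations. Lemma~\ref{lem:mass} bounds the error against every deviation directly, so neither step is needed here.

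\paragraph{Reward-free Reinforcement Learning}
Our exploration rule is closest to RF-UCRL \citep{kaufmann}, a variant of the algorithm of \citet{fiechter}, which is greedy for an error bound propagated through the empirical model. Its analysis uses a time-uniform Kullback--Leibler inequality, one recursion to validate the bound, a second to return to the true model, and a comparison of counts with their conditional means. For the single-agent problem it has a better dependence on the numbers of states and actions than our bound, and an extra factor $\log(1/\varepsilon)$. With lower estimates, the two recursions become the pointwise comparison in Lemma~\ref{lem:mass}. The lost mass can also be seen as a graded form of the probability of leaving the known states in \citet{e3} and \citet{rmax}.

\paragraph{Other techniques}
In statistical model checking, \citet[Section 3.2]{ashok} subtract a Hoeffding radius from each empirical transition probability and assign extreme values to the remaining mass. The first inequality of Lemma~\ref{lem:mass} applies this idea to imitation. Comparing values through the overlap of two distributions also appears in \citet{lobel}. Removing a logarithm by requiring more confidence at small sample sizes is the idea of MOSS \citep{moss}. Generating samples in advance is a standard device \citep[Section 4.6]{bandits}.

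\section{Proof of the lower bound}\label{app:lower}
This appendix is not used for Theorem~\ref{thm:main}. We reprove the lower bounds of \citet[Theorem 3.1 and Section 6]{warm} with their three-state layout and two-point argument, choosing symmetric payoffs to shorten the computation. A non-interactive learner receives, for each stage $h$, the expert actions at $N$ states drawn from a distribution $\rho_h$. The coefficient $\mathcal C_{\max}$ is the largest ratio $\PP(s_h=s)/\rho_h(s)$ that arises when one player follows the expert and the other plays a best response to some policy.

\begin{theorem}
Let $0<\varepsilon\le1/32$ and $C\ge2$. An interactive learner whose expected Nash gap is below $\varepsilon$ in every game needs $\Omega(\varepsilon^{-2})$ queries. A non-interactive learner with this guarantee on all instances with $\mathcal C_{\max}=C$ needs $N=\Omega(C\varepsilon^{-2})$.
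\end{theorem}
\begin{proof}
Put $\theta:=8\varepsilon\le1/4$. For $\sigma\in\{\pm1\}$, consider a game with $H=2$ and actions $\pm1$, where the first action of player 2 selects the second state, $\mathsf{in}$ or $\mathsf{out}$. All rewards vanish except
\[
r_2(\mathsf{in},a,b)=\tfrac12\big(\theta+b(a-2\sigma\theta)\big).
\]
If the action of player 1 at $\mathsf{in}$ has mean $x$, the best reply there gives the value $\frac12(\theta-|x-2\sigma\theta|)$. Let $\muE$ use $x=2\sigma\theta$, let $\nuE$ select $\mathsf{out}$, and let all their other choices be uniform. This is an equilibrium of value $0$. Any output with $\sigma x\le0$ has Nash gap at least $\theta/2$.

The only observations that depend on $\sigma$ are the actions of $\muE$ at $\mathsf{in}$. Each contributes $2\theta\ln\frac{1+2\theta}{1-2\theta}\le16\theta^2$ to the Kullback--Leibler divergence between the two laws of the data. Suppose that their expected number is at most $1/(32\theta^2)$. By the chain rule and Pinsker's inequality, the two laws are within total variation distance $1/2$. Hence $\sigma x\le0$ has probability at least $1/4$ in one of the games, and the expected gap there is at least $\theta/8=\varepsilon$. This proves the first claim.

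For the second, concentrate $\rho_1$ on the initial state and take $\rho_2(\mathsf{in})=1/C=1-\rho_2(\mathsf{out})$. Then $\mathcal C_{\max}=C$, since the best response to $x=0$ selects $\mathsf{in}$. The expected number of informative observations is $N/C$.
\end{proof}

\section{MAIL-WARM with its original warm-up}\label{app:warm}
This appendix is not used for Theorem~\ref{thm:main} either. MAIL-WARM collects its data by running the exploration algorithm of \citet{jin} against $\nuE$, so here we quote their Theorem 3.3. Let $\eta>0$, and suppose that each run of EULER lasts $N_0\ge cS^2AH^4\log^3(4SAH/(\delta\eta))/\eta$ episodes, for an absolute constant $c$. Then, with probability $1-\delta/4$, the $N$ subsequent trajectories are i.i.d.\ from a law whose state-action marginals $\rho_h$ satisfy $\PP^{\mu,\nuE}(s_h=s,a_h=a)\le2SAH\rho_h(s,a)$ for all $\mu$ and $a$, at every $(s,h)$ that some policy reaches with probability at least $\eta$. Summing over $a$ gives
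\[
\PP^{\mu,\nuE}(s_h=s)\le2SAH\rho_h(s)+\eta\qquad\text{for all }\mu,s,h.
\]

Let $\hnu$ be the BC policy, given by the empirical action frequencies at each $(h,s)$. Apply Lemma~\ref{lem:mass} with $q_{h,s}=\min\{\nuE_h(\cdot\mid s),\hnu_h(\cdot\mid s)\}$ and with $q_z=p_z$ for the other sources. Write $g_h=\rho_h\nuE_h$ for the law of $(s_h,b_h)$ in the data and $\widehat g_h=\widehat\rho_h\hnu_h$ for its empirical version. The triangle inequality gives
\[
\sum_s\rho_h(s)u_{h,s}=\tfrac12\|g_h-\rho_h\hnu_h\|_1\le\tfrac12\|g_h-\widehat g_h\|_1+\tfrac12\|\widehat\rho_h-\rho_h\|_1\le\|g_h-\widehat g_h\|_1.
\]
With $F:=\sum_h\|g_h-\widehat g_h\|_1$, it follows that
\[
\max_\mu|V(\mu,\hnu)-V(\mu,\nuE)|\le4SAH^2F+2SH^2\eta.
\]
By Cauchy--Schwarz, $\E F\le H\sqrt{SB/N}$. Replacing one trajectory changes $F$ by at most $2H/N$, so Lemma~\ref{lem:mcd} gives $F\le\E F+H\sqrt{2\ln(4/\delta)/N}$ with probability $1-\delta/4$. Take $\eta=\varepsilon/(SH^2)$ and $N\ge H^6S^3\Am^3\ln(4/\delta)/\varepsilon^2$, and argue likewise for $\hmu$. The Nash gap is then $\gO(\varepsilon)$ with probability $1-\delta$, within the budgets for $N$ and $N_0$ in \citet[Theorem 3.2]{warm}.

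\section{Useful results}
The first inequality below is the only external result in the proof of Theorem~\ref{thm:main}. The second is used only in Appendix~\ref{app:warm}.

\begin{lemma}[\citealp{hoeffding,azuma}]\label{lem:azuma}
Let $X_1,\dots,X_n$ be adapted to a filtration $(\gF_k)$ and take values in a fixed interval of length $L$. For every $t>0$,
\[
\PP\Big(\sum_{k=1}^n\big(X_k-\E[X_k\mid\gF_{k-1}]\big)\ge t\Big)\le\exp\Big(-\frac{2t^2}{nL^2}\Big).
\]
\end{lemma}

\begin{lemma}[\citealp{mcdiarmid}]\label{lem:mcd}
Let $F$ be a function of $n$ independent random variables that changes by at most $L$ when one of them is replaced. For every $t>0$, we have $\PP(F-\E F\ge t)\le\exp(-2t^2/(nL^2))$.
\end{lemma}

\end{document}
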